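# Faster interferers, shorter queues: a short proof for monotone path loss and rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramesan and Baccelli state that the workload of a wireless queue surrounded by moving Poisson interferers decreases, in the increasing convex order, as the interferers speed up. We give a short, self-contained proof when the path loss is nonincreasing in distance, the service rate is nondecreasing in the SINR, and displacements are proportional to speed. These conditions hold for all the mobility models, path losses and rates that they use as examples. The proof changes the speed of one interferer at a time and rests on a single integration by parts. It compares any two real speeds at every finite time, and also in steady state when the service is stationary. The original statement omits the two monotonicity conditions. We show that it is false if either one is dropped, even for the mean workload.

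**Index Terms.** Queues in random environments, mobility, Poisson shot noise, increasing convex order, supermodularity.

## I. Introduction

A wireless link is served slowly while an interferer is nearby, and its buffer fills for as long as the interferer stays. Faster motion leaves the mean service rate unchanged but shortens these episodes, so it ought to shorten the queue. The main comparison theorem of Ramesan and Baccelli [1, Theorem IV.6] expresses this for Poisson interferers. It states that at speeds $v_1<mv_1<nv_1$, with $m,n$ integers, the transient and steady-state workloads decrease in the increasing convex order.

This paper gives a direct proof of that ordering. One correction is unavoidable: **the theorem is false under the hypotheses printed in [1]**, which allow non-monotone path losses and rate functions. We therefore assume that moving an interferer away cannot increase its received power, and that raising the SINR cannot lower the rate.

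### A. Related Work

The only earlier argument we know for the ordering is that of [1]. It treats higher speed as a change of time scale, writes the service as a sample mean, and orders sample means through the martingale characterization of the convex order. It then invokes a comparison theorem for stochastic recursions. The central step, in the proof of [1, Lemma IV.4], asserts that $\mathbb E[Z_i\mid Z_1+\dots+Z_n]$ does not depend on $i$ when $(Z_i)$ is stationary. This holds for exchangeable sequences, but it fails for $Z_i=(-1)^iZ$ with $Z$ a fair sign and $n=3$. We use no result of [1].

Monotonicity of a queue in the speed of its environment goes back to a conjecture of Ross [2]. Positive results for Markov environments appear in [3], [4] and, for wireless flows, in [5]. See [6] for a survey. Shmalo [7] recently disproved the general conjecture in light traffic, and our low-density counterexample is similar in spirit. From this literature, especially [4], we take the idea of exploiting supermodularity of the workload. The passage from one point to a whole Poisson sum is also known; see [8] for Lévy processes and [9] for related shot-noise comparisons.

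Our geometric step is a functional relative of the Kneser–Poulsen inequality for continuous motions, proved by Csikós [10]. Its auxiliary function adapts Bezdek and Connelly's device of adding two dimensions [11]. The computation is modelled on the interpolation proof of Slepian's inequality [12]. Other functional inequalities of Kneser–Poulsen type are proved in [13].

### B. Contributions

Our main result is the ordering for monotone path loss and rate, with displacements proportional to speed (Theorem IV.5). The proof has two ingredients. The workload is a supermodular function of the distances from the receiver to any one interferer at different times. The integral of such a function over the interferer's starting point cannot increase when its path is dilated (Lemma IV.4). No time change, mixing property or general comparison theorem is needed. The speeds need not be commensurable, and the fading is the same at both speeds.

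Section II defines the model. Section III gives a brief proof of the stability criterion of [1] away from critical load, which the ordering proof does not use. Section IV proves the ordering, and Section V gives the counterexamples.

## II. Model

The receiver is at the origin. Interferers start at the points $x_j$ of a Poisson process of intensity $\Lambda$ on $\mathbb R^2$ and carry i.i.d. marks $(Y_j,F_j)$. Here $Y_j$ is a continuous random path with $Y_j(0)=0$. The fade $F_j$ is a nonnegative stationary process with continuous paths, independent of $Y_j$. At speed $v\ge0$, the position of interferer $j$ at time $t$ is
$$x_j+vY_j(t).$$
All three mobility models of [1] have this form.

- *Random direction:* $Y(t)=te$, with $e$ a uniform unit vector.
- *Random waypoint:* $Y$ has unit speed and takes a new uniform direction at fixed time intervals.
- *Brownian motion:* $Y$ is a planar Wiener process, so the standard deviation of a displacement is proportional to $v$, as in [1].

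Let $l\ge0$ be a measurable path-loss function, finite on $(0,\infty)$. The received signal is $S(t)=l(R)F_0(t)$, where $R>0$ is the link length and $F_0$ is a further independent fade. With noise power $\gamma\ge0$, set
$$I^v(t)=\sum_j l(|x_j+vY_j(t)|)\,F_j(t),\qquad \mathrm{SINR}^v(t)=\frac{S(t)}{I^v(t)+\gamma}\in[0,\infty],$$
where $0/0=0$. The facts we use about Poisson processes are standard and can be found in [14].

### A. Queueing model

The service rate is $s^v(t)=\varphi(\mathrm{SINR}^v(t))$, where $\varphi\ge0$ is measurable and $s^v(t)$ is integrable. Slots have length $\delta$. The arrivals $A(n)\ge0$ are stationary, ergodic and independent of everything above, with finite mean $\lambda$. The workload is defined by $W_0^v=0$ and
$$W^v_{n+1}=\big(W^v_n+A(n)-V^v(n)\big)^+,\qquad V^v(n)=\int_{n\delta}^{(n+1)\delta}s^v(t)\,dt. \tag{1}$$
We omit $v$ when it is fixed. The assumption that we add to [1] is

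> **(M)** $l$ is nonincreasing and $\varphi$ is nondecreasing.

It holds for power-law path loss and for $l(r)=(1+r)^{-4}$, with the Shannon, truncated Shannon or threshold rate.

When discussing steady state we assume, as [1] does, that the sequence $V^v$ is stationary. This holds whenever $Y$ has stationary increments. For the waypoint model, that is arranged by giving each interferer's turning times a uniform phase. Extend the sequences to negative indices. Unrolling (1) and shifting time gives Loynes' representation [15]:
$$W_n^v\overset{d}{=}\max_{0\le k\le n}\sum_{m=1}^k\big(A(-m)-V^v(-m)\big). \tag{2}$$
The right side increases with $n$ to the steady-state workload $W^v_\infty\in[0,\infty]$.

The following routine approximation lets us work with well-behaved $l$ and $\varphi$.

**Lemma II.1.** *For each $\varepsilon>0$ there are a bounded continuous $\tilde\varphi\ge0$ on $[0,\infty]$ and an $\tilde l\ge0$ of bounded support with the following property. The rate $\tilde s$ computed from $\tilde l$ and $\tilde\varphi$, with $S$ unchanged, satisfies $\mathbb E|s^v(t)-\tilde s^v(t)|\le\varepsilon$ for all $v,t$. Under (M), they can be chosen to satisfy (M), with $\tilde l$ finite and continuous.*

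*Proof.* By the displacement theorem, the joint law of the positions and fades at time $t$ does not depend on $v$ or $t$. So it suffices to take $t=0$.

Choose a bounded continuous $\tilde\varphi\ge0$ within $\varepsilon/2$ of $\varphi$ in $L^1$ of the law of the SINR. If $\varphi$ is nondecreasing, so can $\tilde\varphi$ be: approximate $\varphi$ by a positive combination of indicators of upper intervals, and each indicator by a ramp.

Next take functions $l_m$ of bounded support increasing to $l$ almost everywhere. Under (M), use
$$l_m(r)=m\int_r^{r+1/m}\min(l(z),m)\,\mathbf 1[z\le m]\,dz.$$
The corresponding interferences increase to $I(0)$ almost surely. By bounded convergence, $\tilde l=l_m$ works for large $m$. ∎

## III. Motion Stabilizes Subcritical Queues

Let $\alpha(t)$ be the supremum of $|\mathbb P(B\cap C)-\mathbb P(B)\mathbb P(C)|$ over $B\in\sigma(F_0(0))$ and $C\in\sigma(F_0(t))$. The strong mixing of the fades assumed in [1] implies $\alpha(t)\to0$.

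**Theorem III.1.** *Suppose that $v>0$, that $Y$ has stationary increments, and that $|Y(t)|\to\infty$ in probability and $\alpha(t)\to0$ as $t\to\infty$. Then almost surely $W_\infty<\infty$ if $\lambda<\delta\,\mathbb E[s(0)]$, and $W_\infty=\infty$ if $\lambda>\delta\,\mathbb E[s(0)]$.*

*Proof.* First let $\varphi\le K$ and let $l$ vanish beyond distance $\rho$. Delete the interferers that are within $\rho$ of the origin at both times $0$ and $t$. Their mean number is at most $\Lambda\pi\rho^2\,\mathbb P(v|Y(t)|\le2\rho)\to0$, so the deletion changes $\mathrm{Cov}(s(0),s(t))$ by $o(1)$.

After the deletion, $I(0)$ and $I(t)$ depend on disjoint parts of the marked Poisson process and are independent. Averaging over them leaves the covariance of two $[0,K]$-valued functions, one of $F_0(0)$ and one of $F_0(t)$. Integrating over their level sets bounds its modulus by $K^2\alpha(t)$.

Thus $\mathrm{Cov}(s(0),s(t))\to0$, and time averages of $s$ converge to $\mathbb E[s(0)]$ in $L^2$. By Lemma II.1 they converge in $L^1$ for general $l$ and $\varphi$. Birkhoff's theorem then shows that the $k$th sum in (2), divided by $k$, tends almost surely to $\lambda-\delta\,\mathbb E[s(0)]$. Both claims follow. ∎

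**Discussion:** Theorem III.6 of [1] also asserts instability at equality. We make no claim there, and some further assumption would be needed. With $\delta=1$, $A\equiv1$, positive SINR and $\varphi(z)=\mathbf 1[z>0]$, the queue is critical and always empty.

## IV. Faster Motion Lowers Workloads

We need two definitions and two lemmas.

**Definition IV.1.** For random variables in $[0,\infty]$, write $X\le_{icx}X'$ if $\mathbb E f(X)\le\mathbb E f(X')$ for every nondecreasing convex $f:\mathbb R\to\mathbb R$, where $f(\infty)=\sup f$.

**Definition IV.2.** A function $G:\mathbb R^k\to\mathbb R$ is *supermodular* if
$$G(q\wedge q')+G(q\vee q')\ge G(q)+G(q')\quad\text{for all }q,q',$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

Functions of a single coordinate are supermodular, as are sums and translates of supermodular functions. A smooth supermodular function has $\partial_i\partial_jG\ge0$ for $i\ne j$. The first lemma is a standard closure property.

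**Lemma IV.3.** *If $G$ is nonincreasing and supermodular, and $f$ is nondecreasing and convex, then $f\circ G$ is nonincreasing and supermodular.*

*Proof.* Monotonicity is clear. Write $G(q\vee q')=a$, $G(q)=a+b$ and $G(q')=a+b'$, where $b,b'\ge0$. Then $G(q\wedge q')\ge a+b+b'$, so
$$f(G(q\wedge q'))+f(a)\ge f(a+b+b')+f(a)\ge f(a+b)+f(a+b').\qquad∎$$

The second lemma accounts for the effect of speed.

**Lemma IV.4.** *Let $G:\mathbb R^k\to\mathbb R$ be continuous and supermodular. Suppose that, for some constant $c$, $G(q)=0$ whenever $\min_iq_i\ge c$. Fix $y_1,\dots,y_k\in\mathbb R^2$ and put $q_i(x,v)=\frac12|x+vy_i|^2$. Then*
$$J(v)=\int_{\mathbb R^2}G(q(x,v))\,dx$$
*is nonincreasing on $[0,\infty)$.*

*Proof.* For bounded $v$, the integrand vanishes outside a bounded set. Convolving $G$ with a smooth probability density of small support preserves the hypotheses, with $c+1$ in place of $c$, and approximates $G$ locally uniformly. So we may assume that $G$ is smooth. Define
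$$H(q)=\int_0^\infty G(q_1+r,\dots,q_k+r)\,dr.$$
Then $H$ is smooth and supermodular, and it vanishes when $\min_i q_i\ge c$. Writing partial derivatives of $H$ as subscripts, we have $G=-\sum_jH_j$. At $q=q(x,v)$, the chain rule gives
$$\partial_v\,G(q)=-\sum_{i,j}H_{ij}(q)\,(x+vy_i)\cdot y_i,\qquad
\operatorname{div}_x\sum_iH_i(q)\,y_i=\sum_{i,j}H_{ij}(q)\,(x+vy_j)\cdot y_i.$$
Add these identities and pair the terms $(i,j)$ and $(j,i)$:
$$\partial_v\,G(q)+\operatorname{div}_x\sum_iH_i(q)\,y_i=-v\sum_{i<j}H_{ij}(q)\,|y_i-y_j|^2\le0. \tag{3}$$
The vector field has compact support in $x$, so its divergence integrates to zero. Hence $J'(v)\le0$. ∎

We can now prove the ordering.

**Theorem IV.5.** *In the model of Section II, assume (M) and let $0\le u<v$. Then*
$$W^v_n\le_{icx}W^u_n\qquad\text{for every }n.$$
*If the service sequences are stationary, then also $W^v_\infty\le_{icx}W^u_\infty$.*

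*Proof.* The steady-state claim follows from the first claim by (2) and monotone convergence. So fix $n\ge1$ and a nondecreasing convex $f$. By monotone convergence we may take $f$ Lipschitz.

*Step 1: finitely many instants.* By (1), changing $V(0),\dots,V(n-1)$ changes $W_n$ by at most the sum of the absolute changes. By Lemma II.1 we may therefore assume that $\varphi$ and $l$ are bounded and continuous, and that $l(r)=0$ for $r\ge\rho$, where $\rho>0$.

Let $U_1,U_2,\dots$ be uniform on $[0,\delta]$, independent of each other and of the model. By the law of large numbers,
$$\frac\delta N\sum_{i=1}^Ns(m\delta+U_i)\longrightarrow V(m)$$
almost surely and boundedly, at both speeds. Conditioning on the $U_i$, it suffices to treat the case where each $V(m)$ is $\delta/N$ times the sum of $s$ over $N$ fixed instants. Let $t_1,\dots,t_k$ list these instants for all $n$ slots.

*Step 2: finitely many interferers.* For a path $Y$, let $D(Y)$ be the union of the $2k$ discs of radius $\rho$ centred at the points $-uY(t_i)$ and $-vY(t_i)$. An interferer with $x_j\notin D(Y_j)$ contributes nothing at either speed. The others form a Poisson process of mean size at most $2k\pi\rho^2\Lambda$. Condition on their number and their marks. Their starting points are then independent, with $x_j$ uniform on $D(Y_j)$.

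*Step 3: one interferer at a time.* Raise the speeds of these interferers from $u$ to $v$ one by one. It suffices to show that no single change increases $\mathbb Ef(W_n)$. When changing interferer $j$, condition on everything except $x_j$. If this interferer has speed $w\in\{u,v\}$, then
$$s(t_i)=g_i\big(q_i(x_j,w)\big),\qquad g_i(z)=\varphi\left(\frac{S(t_i)}{b_i+F_j(t_i)\,l(\sqrt{2z^+})}\right).$$
Here $q_i$ is as in Lemma IV.4 with $y_i=Y_j(t_i)$, and $b_i$ is the noise plus the power of the other interferers at time $t_i$. Each $g_i$ is continuous and is constant for $z\ge\rho^2/2$. By (M), it is nondecreasing.

Recursion (1) builds $W_n$ from $0$ by adding constants, subtracting terms $(\delta/N)g_i(q_i)$, and taking positive parts. By Lemma IV.3, $f(W_n)$ is therefore a continuous, nonincreasing, supermodular function of $q\in\mathbb R^k$. Write this function as $C+G(q)$, where $C$ is its constant value on $\{\min_iq_i\ge\rho^2/2\}$.

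For both values of $w$, $G(q(x,w))$ vanishes outside $D(Y_j)$. The conditional expectation of $f(W_n)$ is thus
$$C+\frac1{\operatorname{area}D(Y_j)}\int_{\mathbb R^2}G(q(x,w))\,dx.$$
By Lemma IV.4, this is no larger at $w=v$ than at $w=u$. ∎

Applying the theorem to $v_1<mv_1$ and to $mv_1<nv_1$ gives both chains of inequalities in [1, Theorem IV.6] under (M). Taking $f(x)=x$ gives the comparison of means.

**Corollary IV.5.1.** *Under (M), $\mathbb E[W_n^v]$ is nonincreasing in $v$. With stationary service, so are $\mathbb E[W^v_\infty]$ and, for $\lambda>0$, the mean delay $\mathbb E[W^v_\infty]/\lambda$ considered in [1].*

### A. Discussion

For finite $n$, the proof conditions on the paths, the fades and the arrivals, so their correlations in time play no role. The finite-time ordering also holds if the link moves along $vY_0(t)$, for an independent path $Y_0$. To see this, condition on $Y_0$ and replace each $Y_j$ by $Y_j-Y_0$.

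The discussion in [1] proposes two further extensions. One is to non-Poisson initial configurations, which we do not address. The other is to any motion in which speed acts as an acceleration of time. That extension is false, as shown at the end of the next section.

## V. The Ordering Can Fail Without Monotonicity

Consider the random direction model with all fades equal to $1$, and let $\gamma=\delta=1$, $R=9/2$ and $A(n)\equiv1$. Take either of the following pairs.

- **(a)** $l=\mathbf 1_{[0,3]\cup[4,5]}$ and $\varphi(z)=7\cdot\mathbf 1[z>1/2]$. Here $\varphi$ is nondecreasing.
- **(b)** $l=\mathbf 1_{[0,3]}+\mathbf 1_{[0,4)}+\mathbf 1_{[0,5]}$ and $\varphi(z)=7\cdot\mathbf 1[z\in\{1/3,1\}]$. Here $l$ is nonincreasing.

Both satisfy every hypothesis of [1]. For small $\Lambda$ we have $\mathbb E[s(0)]\ge7e^{-25\pi\Lambda}>1$, so the queue is stable at every positive speed.

**Proposition V.1.** *In both cases, for all sufficiently small $\Lambda>0$,*
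$$\mathbb E[W_n^{v=8}]>\mathbb E[W_n^{v=7}]\qquad\text{for every }1\le n\le\infty.$$

*Proof.* Let $B=\{|x|\le5\}$, and let $E$ be the union of the disc $\{|x|\le3\}$ and the ring $\{4\le|x|\le5\}$. While at most one interferer is in $B$, the rate is $0$ if there is one in $E$, and $7$ otherwise.

Let $N_m$ count the interferers that visit $B$ during slot $m$. It is Poisson with mean $(25\pi+10v)\Lambda$. Put $X_m=1-V(m)$, so that always $X_m\le1$. If $N_m=0$, then $X_m=-6$. If $N_m=1$, then $X_m=7b-6$, where $b$ is the fraction of the slot that the visitor spends in $E$.

*Speed 8.* The segment from $(-3,0)$ to $(5,0)$ has $b=7/8$, so $7b-6=1/8$. A line meets the boundary of $E$ in finitely many points, so $b$ is continuous in the starting point. By rotation invariance, for each direction the starting points with $7b-6\ge1/16$ have the same area $a>0$. Hence, for all $n\ge1$,
$$\mathbb E[W_n]\ge\mathbb E[X_0^+]\ge\tfrac1{16}\,a\Lambda\,e^{-(25\pi+80)\Lambda}.$$

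*Speed 7.* A segment of length $7$ has length at most $6$ inside $E$. Indeed, if it meets both the disc and the ring, it crosses the gap of width $1$ between them. Otherwise it meets at most one of them, and a line meets the disc in length at most $6$ and the ring in length at most $2\sqrt{5^2-4^2}=6$. Therefore
$$X_m\le\operatorname{sgn}(N_m-1).$$

A visit to $B$ lasts at most $10/7<2$, so the $N_m$ are i.i.d. along each residue class of $m$ modulo $3$. Splitting the sums in (2) into these classes bounds $W_\infty$ by the sum of the suprema of three random walks with steps $\operatorname{sgn}(N_m-1)$. Put
$$\theta=\frac{\mathbb P(N_0\ge2)}{\mathbb P(N_0=0)}=O(\Lambda^2).$$
By the gambler's ruin formula, each supremum has mean $\theta/(1-\theta)$ when $\theta<1$. Thus $\mathbb E[W_n]\le\mathbb E[W_\infty]=O(\Lambda^2)$, which for small $\Lambda$ is below the bound at speed $8$. ∎

This contradicts both parts of [1, Theorem IV.6], with $v_1=1$, $m=7$ and $n=8$.

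Acceleration of time cannot replace dilation of paths in general, even under (M). Let each interferer travel at speed $v$ around its own circle of circumference $2$, with uniform phase. Keep unit fades and $\gamma=\delta=1$. Take $l=\mathbf 1_{[0,1/4]}$, $R=1/4$, $\varphi(z)=\mathbf 1[z>1/2]$ and Bernoulli$(1/2)$ arrivals. Then $W_1$ is $A(0)$ times the fraction of the first slot in which some interferer is within distance $1/4$.

Let $\ell\in(0,1)$ be the greatest length of an arc of such a circle that fits in a disc of radius $1/4$. A lone interferer blocks at most a fraction $\ell/2$ of the slot at speed $2$. At speed $3$ it can traverse that arc twice and block a fraction $2\ell/3$. So $\mathbb E(W_1-\ell/2)^+$ is $O(\Lambda^2)$ at speed $2$, where two visitors are needed. At speed $3$ it is at least a positive multiple of $\Lambda$ for small $\Lambda$, by the continuity argument above.

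## VI. Conclusion

For Poisson interferers with displacements proportional to speed, nonincreasing path loss and nondecreasing rate, faster motion lowers the workload in the increasing convex order. The proof applies identity (3) to one interferer at a time. Neither monotonicity condition can be dropped.
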